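\documentclass[leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathscr E}
\newcommand{\F}{\mathscr F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cf}{\mathbf C^{fine}}
\newcommand{\W}{\mathbf W}

\title[Equivalence and Existence for the Fine Core]{Fine Core, Ex-post Core and Interim Efficiency: Equivalence and Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\emph{JEL classification:} C71; D43; D51; D82.}

\begin{document}

\begin{abstract}
We study the fine core of an exchange economy with finitely many information groups, bounded concave utility functions and a standard probability space of states. When preferences are uniformly smooth and there are either no large agents or at least two, all alike, we show that the fine core consists exactly of the interim efficient allocations in the ex-post core. With countably many states, these are the allocations supported by state prices that define a recurrent Markov chain. We then find all information structures for which the fine core is non-empty whatever the characteristics of the groups, each group being homogeneous. This result needs no smoothness, and holds for finite, mixed and atomless economies in which no single agent has exclusive information. With countably many states, the structures are those without cycles or infinite paths. In general, infinite lines may also occur, provided that they cannot be measurably oriented. For every other structure, some economy with a common prior and one state-independent utility function has an empty fine core.
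\end{abstract}

\maketitle

\section{Introduction}

Wilson \cite{W} introduced the fine core to describe the allocations that remain stable when the members of a coalition may tell one another what they know. He showed by an example that it can be empty. Under complete information, the core of a large economy is well understood. It equals the set of Walrasian allocations if the economy is atomless (Aumann \cite{Au}), or if it has at least two large agents, all of one type (Shitovitz \cite{Sh}). Under asymmetric information, price characterizations are harder to obtain; see Serrano et al.\ \cite{SVV} for negative results on the coarse core.

\medskip
For the fine core, one half of an equivalence theorem is known. Einy et al.\ \cite{EMS1} proved that, in an atomless economy with finitely many states, the fine core is contained in the ex-post core, and that the inclusion may be proper. When agents know their own utility functions and endowments, it follows that fine core allocations are rational expectations equilibrium allocations; see also \cite{EMS2,BC16}. Bhowmik and Cao \cite{BC} carried the inclusion over to a general probability space of states and to economies with identical large agents. These results do not say which ex-post core allocations belong to the fine core, nor when there are any.

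\medskip
The aim of this paper is to answer these two questions. Throughout, there are finitely many information groups, utility functions are bounded and concave, and the states form a standard probability space. Firstly, we prove an equivalence theorem (Theorem \ref{thm:eq}). If large agents are as in Shitovitz's theorem and preferences are uniformly smooth, then an allocation is in the fine core if and only if it is in the ex-post core and is interim efficient. We also give a price criterion: a certain capacity, which measures how far the agents' marginal values of income are from common state prices, must vanish. With countably many states, this means that state prices exist and that a Markov chain built from them is recurrent. The recurrence cannot be omitted. In Example \ref{ex:polya}, the states are the edges of $\mathbb Z^d$, state prices exist for all $d$, and the fine core is non-empty only for $d\le2$.

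\medskip
Secondly, we determine the information structures that guarantee a non-empty fine core when each group is homogeneous (Theorem \ref{thm:ex}). Here the space of agents may be finite, mixed or atomless, as long as no single agent has exclusive information. There is a dichotomy. Either every state-wise Walrasian allocation of every such economy is in the fine core, or some economy with a common prior has an empty fine core. With countably many states, the first case occurs exactly when the graph joining states to information cells has no cycle and no infinite path. A continuum of states brings a new phenomenon. Suppose that the state is a uniform point on a circle, and that each of two groups observes its distance from the state. Then existence is guaranteed if and only if the angle between the groups is an irrational multiple of $\pi$ (Example \ref{ex:circle}). We show that non-orientable lines, as in this example, are the only new possibility.

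\medskip
The economic force behind both theorems is the conflict between information and insurance noted by Hirshleifer \cite{Hi}. The duality between bets and common priors is due to Morris \cite{Mo} and Samet \cite{Sa}. Cycle equations for common priors were given by Rodrigues-Neto \cite{RN}, and Hellman and Samet \cite{HS} characterized the partition profiles for which all beliefs are consistent. Our finite-state results are the counterparts of theirs for the fine core. With countably many states, Hellman \cite{He} showed that an improper common prior may or may not exclude bounded agreeable bets among risk-neutral agents. For our risk-averse agents, recurrence decides the matter, in a way that recalls the efficiency criterion of Cass \cite{Ca} and the admissibility criterion of Eaton \cite{Ea}. The circle example is modelled on a graph of Laczkovich \cite{La}. The idea of repeatedly thinning an ``ample'' graph, used in Proposition \ref{prop:orient}, comes from Conley et al.\ \cite{CMT}. They treat acyclic graphs with countable degrees, whereas information cells may be uncountable, so a separate proof is needed.

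\medskip
The paper is arranged as follows. Section \ref{sec:model} sets out the model. Section \ref{sec:eq} contains the equivalence theorem, and Section \ref{sec:ex} the existence theorem. Section \ref{sec:end} comments on the assumptions.

\section{The Model and Solution Concepts}\label{sec:model}

\subsection{The model}
The states of nature form a standard Borel space $(\Omega,\F)$ with a probability measure $\PP$. Relations between events and between $\sigma$-algebras are understood up to null sets. If $\Omega$ is countable, we assume that every state has positive probability. The agents form a standard Borel space $T$ with a finite measure $\mu$. The points of positive mass are the \emph{large agents}. They form a set $T_1$, and $T_0=T\setminus T_1$. A \emph{coalition} is a Borel set of positive measure. We write $\nu=\mu\otimes\PP$.

\medskip
The set $T$ is partitioned into coalitions $T^1,\dots,T^n$, called \emph{groups}. An agent $t\in T^i$ observes a Borel signal $s_i:\Omega\to Y_i$, where $Y_i$ is standard Borel, so his information is $\F_t=\F_i=\sigma(s_i)$. The pooled information of a coalition $S$ is
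\[
\F_S=\bigvee\{\F_i:\mu(S\cap T^i)>0\}.
\]
As in \cite{BC}, we assume that $\F_T=\F$. The data listed so far are called the \emph{frame}.

\medskip
An economy $\E$ on this frame has $\ell\ge1$ goods. Agent $t$ has a utility function $U(t,\omega,x)$, an endowment $a(t,\omega)$ and a prior $\PP_t$, with expectation $\EE_t$. Agents with the same signal, utility function, endowment and prior are of the \emph{same type}. The complete information economy in state $\omega$ is $\E(\omega)$, and $\one=(1,\dots,1)\in\R^\ell$.

An \emph{allocation} is a jointly measurable $f:T\times\Omega\to\R^\ell_+$ with $\int_Tf(\cdot,\omega)d\mu=\int_Ta(\cdot,\omega)d\mu$ a.s. Let $\W(\E)$ be the set of allocations $f$ such that $f(\cdot,\omega)$ is a Walrasian allocation of $\E(\omega)$ a.s. The \emph{ex-post core} $\mathbf C(\E)$ is the set of allocations $f$ such that $f(\cdot,\omega)$ is in the core of $\E(\omega)$ a.s. We shall use the following assumptions.

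\medskip\noindent
(A$_1$) The endowment $a$ and the density $d\PP_t/d\PP$ are jointly measurable and strictly positive, and $a(\cdot,\omega)$ is integrable for each $\omega$.

\medskip\noindent
(A$_2$) $U$ is jointly measurable with values in $[0,1]$, and each $U(t,\omega,\cdot)$ is continuous, strictly increasing and concave on $\R^\ell_+$.

\medskip\noindent
(A$_3$) Either there is no large agent, or there are at least two and all are of the same type.

\medskip\noindent
(A$'_3$) $\F_{T\setminus\{t\}}=\F$ for every large agent $t$.

\medskip\noindent
(A$_4$) There is $k\ge1$ such that every $f\in\W(\E)$ takes values in $[1/k,k]^\ell$ $\nu$-a.e. Moreover, each $U(t,\omega,\cdot)$ is $C^2$ near the cube $[1/(2k),2k]^\ell$, and on this cube its first partial derivatives and the eigenvalues of $-D^2U$ lie in $[1/k,k]$.

\medskip\noindent
(A$_5$) Agents in the same group are of the same type.

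\medskip
Assumption (A$_3$) is the one made in \cite{BC}. It implies (A$'_3$), which says that no single agent has exclusive information and permits large agents of many types. Assumption (A$_4$) is a uniform version of the usual smoothness and interiority conditions. It is used only in Section \ref{sec:eq}, and (A$_5$) is used only in Section \ref{sec:ex}. Unlike \cite{BC}, we require joint measurability of allocations and ignore null events, on which conditional expectations are not determined. These conventions make no difference when $\Omega$ is countable.

\subsection{The fine core and interim efficiency}
For consumption plans $f$ and $g$, the gain of agent $t$ is
\[
\Gamma_t(\omega)=U(t,\omega,g(t,\omega))-U(t,\omega,f(t,\omega)).
\]

\begin{definition}[\cite{W}]
A coalition $S$ \emph{fine blocks} an allocation $f$ via a measurable $g:S\times\Omega\to\R^\ell_+$ on a non-null event $A$ if
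\begin{itemize}
\item[(i)] $\int_Sg(\cdot,\omega)d\mu=\int_Sa(\cdot,\omega)d\mu$ a.s.\ on $A$, and
\item[(ii)] for a.e.\ $t\in S$ there is a $\sigma$-algebra $\mathscr G_t$ with $\F_t\subseteq\mathscr G_t\subseteq\F_S$ and $A\in\mathscr G_t$ such that $\EE_t[\Gamma_t|\mathscr G_t]>0$ a.s.\ on $A$.
\end{itemize}
The \emph{fine core} $\Cf(\E)$ is the set of allocations that are not fine blocked.
\end{definition}

In the blocks that we construct, $\mathscr G_t$ depends only on the group of $t$. So our results do not depend on any measurability requirement on $t\mapsto\mathscr G_t$.

\begin{definition}[cf.\ \cite{HM}]
An allocation $f$ is \emph{interim efficient} if there is no allocation $g$ such that $\EE_t[\Gamma_t|\F_t]\ge0$ a.s.\ for a.e.\ $t$, and $\EE_t[\Gamma_t]>0$ on some coalition.
\end{definition}

\begin{lemma}\label{lem:block}
Condition {\rm(ii)} implies that, for a.e.\ $t\in S$,
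\begin{equation}\label{eq:block}
\EE_t[1_A\Gamma_t|\F_t]\ge0\ \text{ a.s., with strict inequality a.s.\ on }A.
\end{equation}
If $\F_S=\F$, the converse holds.
\end{lemma}

\begin{proof}
For the first statement, condition $1_A\EE_t[\Gamma_t|\mathscr G_t]$ on $\F_t$. For the second, take $\mathscr G_t=\F_t\vee\sigma(A)$. On $A$ we have $\EE_t[\Gamma_t|\mathscr G_t]=\EE_t[1_A\Gamma_t|\F_t]/\PP_t(A|\F_t)$.
\end{proof}

\section{The Fine Core and Interim Efficient Allocations}\label{sec:eq}

Assume (A$_1$), (A$_2$) and (A$_4$), and let $f\in\W(\E)$. The first order conditions give, $\nu$-a.e.,
\[
\nabla U(t,\omega,f(t,\omega))=\lambda(t,\omega)p(\omega),
\]
where $p(\omega)$ is the equilibrium price with $p(\omega)\cdot\one=1$, and $\lambda=\one\cdot\nabla U\in[\ell/k,\ell k]$. Both $\lambda$ and $p$ are measurable. The \emph{marginal value of income} is
\[
\rho(t,\omega)=\lambda(t,\omega)\frac{d\PP_t}{d\PP}(\omega).
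\]
A \emph{weight} is a function $\alpha\ge0$ on $T\times\Omega$ which, on each $T^i\times\Omega$, is a Borel function of $(t,s_i(\omega))$, and which satisfies $\int\alpha\rho\,d\nu<\infty$. For a weight $\alpha$ and an integrable $Q:\Omega\to\R_+$, put
\[
J(\alpha,Q)=\int\Big(\sqrt{\alpha\rho}-\sqrt Q\Big)^2d\nu .
\]
Thus $J(\alpha,Q)=0$ means that every agent, given his signal, values income across states in proportion to the common state price density $Q$. The \emph{capacity} of $f$ is
\[
\operatorname{cap}(f)=\inf\{J(\alpha,Q):\alpha\text{ is a weight},\ Q\in L_1(\PP),\ Q\ge1\}.
\]
The following equivalence theorem is the main result of this section.

\begin{theorem}\label{thm:eq}
Suppose that $\E$ satisfies {\rm(A$_1$)}, {\rm(A$_2$)} and {\rm(A$_4$)}. For $f\in\W(\E)$, the following are equivalent:
\begin{itemize}
\item[(i)] $f\in\Cf(\E)$;
\item[(ii)] $f$ is interim efficient;
\item[(iii)] $\operatorname{cap}(f)=0$.
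\end{itemize}
If $\E$ also satisfies {\rm(A$_3$)}, then
\[
\Cf(\E)=\{f\in\mathbf C(\E):f\text{ is interim efficient}\}=\{f\in\W(\E):\operatorname{cap}(f)=0\}.
\]
\end{theorem}

Two lemmas prepare the proof. The first is the inclusion theorem of \cite{EMS1,BC}, which we must verify under our conventions.

\begin{lemma}\label{lem:incl}
Under {\rm(A$_1$)--(A$_3$)}, $\Cf(\E)\subseteq\mathbf C(\E)=\W(\E)$.
\end{lemma}

\begin{proof}
Under these assumptions, the core of each $\E(\omega)$ equals its set of Walrasian allocations, by \cite{Au} and \cite[Theorem B]{Sh}; see also \cite{GS}. This gives the equality.

Let $f$ be an allocation. Fix a state in which $f$ is feasible but not Walrasian, and omit it from the notation. Some coalition $S$ blocks $f$ with bundles $y$. Multiply $y(t)$ by a measurable $r(t)<1$ close enough to $1$. Since $\int_Sa\,d\mu\gg0$, we obtain
\begin{equation}\label{eq:slack}
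U(t,y(t))>U(t,f(t))\ \text{ a.e.\ on }S,\qquad\int_S(y-a)d\mu\ll0 .
\end{equation}

We enlarge $S$, preserving \eqref{eq:slack}, so that it meets every group in positive measure. Suppose first that $T_1\ne\emptyset$ and $S\subseteq T_0$. Let $\bar f$ be the mean of $f$ over $T_1$. By concavity, some large agent $t_1$ weakly prefers $\bar f$ to $f(t_1)$. Put $\theta=\mu(\{t_1\})/\mu(T_1)\in(0,1)$. By Lyapunov's theorem, there are $S'\subseteq S$ and $R\subseteq T_0\setminus S$ which carry the fraction $\theta$ of the integrals of $f-a$ and $y-a$ over $S$, and of $f-a$ over $T_0\setminus S$, respectively. Give $\bar f$ to $t_1$, give $f$ to $R\cup S'$, and give $y$ to $S\setminus S'$. The total net trade is
\[
\theta\int_T(f-a)d\mu+(1-\theta)\int_S(y-a)d\mu\ll0 .
\]
Adding a small multiple of $\one$ to each bundle restores \eqref{eq:slack}. So we may assume that $S$ contains a large agent if there is one. Each group that is still missing has a non-null atomless part. Add a sufficiently small coalition from it, and give its members $f+\one$.

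Now let the state vary. For $y\in L_1(\mu,\R^\ell_+)$, put $g_y(t,\omega)=y(t)$ if $t$ strictly prefers $y(t)$ to $f(t,\omega)$ in state $\omega$, and $g_y(t,\omega)=f(t,\omega)+\one$ otherwise. Let
\[
A(S,y)=\Big\{\omega:\int_S(g_y-a)(\cdot,\omega)d\mu\ll0\Big\}.
\]
Suppose that \eqref{eq:slack} holds at $\omega$, that $\mu(S_j\triangle S)\to0$, and that $y_j\to y$ in $L_1$ and a.e. For a.e.\ $t\in S$, continuity gives $g_{y_j}(t,\omega)=y_j(t)$ eventually. By uniform integrability, $\omega\in A(S_j,y_j)$ for large $j$. Hence countably many events $A(S,y)$ with $\F_S=\F$ cover almost all the states in which $f$ is not Walrasian. If $f\notin\W(\E)$, one of them is non-null. On that event $S$ fine blocks $f$, by using $g_y$ and dividing the surplus equally.
\end{proof}

\begin{lemma}\label{lem:quad}
Assume {\rm(A$_1$)}, {\rm(A$_2$)} and {\rm(A$_4$)}, let $f\in\W(\E)$, and put $c=1/(32\ell k^6)$. For $\nu$-a.e.\ $(t,\omega)$, with $u=U(t,\omega,\cdot)$ and $x_0=f(t,\omega)$, the following hold.
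\begin{itemize}
\item[(a)] If $x\in\R^\ell_+$ and $w=c\min\{p\cdot(x-x_0),2k\}$, then $|w|\le1$ and
\[
c\,(u(x)-u(x_0))\le\lambda(w-w^2).
\]
\item[(b)] If $|y|\le1/(2k)$, then $u(x_0+y\one)-u(x_0)\ge\lambda(y-k^2y^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (b) follows from Taylor's formula and $\lambda\ge\ell/k$. For (a), put $z=p\cdot(x-x_0)$. Then $z\ge-k$, so $|w|\le2kc\le1/2$. The convex function $\varphi(x)=u(x_0)+\lambda z-u(x)$ vanishes at $x_0$. On the ball of radius $1/(2k)$ about $x_0$, it is at least $\|x-x_0\|^2/(2k)$. Since $|z|\le\|x-x_0\|$, it follows that
\[
\varphi(x)\ge\frac1{2k}\min\Big\{|z|,\frac1{2k}\Big\}^2\quad\text{on }\R^\ell_+ .
\]
If $z\le2k$, the right side is at least $z^2/(32k^5)\ge\lambda cz^2$, which gives (a). If $z>2k$, then $\lambda(w-w^2)\ge\lambda kc\ge c$, while $u(x)-u(x_0)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
The last statement follows from the first and Lemma \ref{lem:incl}. Call a measurable $w:T\times\Omega\to[-1,1]$ a \emph{bet} if
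\begin{align}
&\int_Tw(\cdot,\omega)d\mu\le0\quad\text{a.s.},\label{eq:b1}\\
&\EE_t[\lambda(w-w^2)|\F_t]\ge0\quad\text{a.s., for a.e.\ }t.\label{eq:b2}
\end{align}
Since each $\F_i$ is countably generated, \eqref{eq:b2} holds if and only if $\int\alpha\rho(w-w^2)d\nu\ge0$ for every weight $\alpha$. We show that each of (i)--(iii) is equivalent to the absence of non-zero bets.

\medskip\noindent
{\bf Claim 1.} \emph{If {\rm(i)} or {\rm(ii)} fails, then there is a non-zero bet.}

\smallskip
Let $S$ fine block $f$ via $g$ on $A$. Put $w=c\min\{p\cdot(g-f),2k\}$ on $S\times A$, and $w=0$ elsewhere. Since $p\cdot f=p\cdot a$, on $A$ we have
\[
\int_Tw\,d\mu\le c\,p\cdot\int_S(g-a)d\mu=0.
\]
By Lemma \ref{lem:quad}(a), $\lambda(w-w^2)\ge c1_A\Gamma_t$ for $t\in S$. So \eqref{eq:block} shows that $w$ is a non-zero bet. If (ii) fails, the same argument applies with $S=T$ and $A=\Omega$.

\medskip\noindent
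{\bf Claim 2.} \emph{If there is a non-zero bet, then {\rm(i)} and {\rm(ii)} both fail.}

\smallskip
Let $w$ be such a bet, and let $A=\{\omega:\int_Tw^2d\mu>0\}$. Put
\[
\varepsilon=\frac2{9k^2},\qquad y=\varepsilon\Big(w-\frac{w^2}2\Big),\qquad b(\omega)=-\frac1{\mu(T)}\int_Ty(\cdot,\omega)d\mu .
\]
By \eqref{eq:b1}, $b>0$ on $A$. Off $A$, both $y$ and $b$ vanish. As $|y|\le3\varepsilon|w|/2\le1/(2k)$, the function $g=f+(y+b)\one$ is an allocation. Also $k^2y^2\le\varepsilon w^2/2$. So Lemma \ref{lem:quad}(b) and strict monotonicity give
\[
\Gamma_t\ge\varepsilon\lambda(w-w^2),
\]
with strict inequality on $A$, and $\Gamma_t=0$ off $A$. By \eqref{eq:b2}, condition \eqref{eq:block} holds for a.e.\ $t\in T$. Thus $f$ is not interim efficient, and $T$ fine blocks $f$ by Lemma \ref{lem:block}.

\medskip\noindent
{\bf Claim 3.} \emph{For every bet $w$, every weight $\alpha$ and every integrable $Q\ge0$,}
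\begin{equation}\label{eq:energy}
\int Qw^2d\nu\le180\,J(\alpha,Q).
\end{equation}
\emph{In particular, {\rm(iii)} excludes non-zero bets.}

\smallskip
For numbers $\xi,\eta\ge0$ and $|w|\le1$, we have
\begin{equation}\label{eq:elem}
\xi(w-w^2)-\eta w+\tfrac12\eta w^2\le90\big(\sqrt\xi-\sqrt\eta\big)^2 .
\end{equation}
Indeed, the left side is $(\xi-\eta)w-(\xi-\eta/2)w^2$. If $\xi\ge3\eta/4$ and $\xi>0$, then $\xi-\eta/2\ge\max\{\xi,\eta\}/4$. So the left side is at most $(\xi-\eta)^2/\max\{\xi,\eta\}\le4(\sqrt\xi-\sqrt\eta)^2$. In the remaining cases it is at most $3\eta/2$, while $(\sqrt\xi-\sqrt\eta)^2\ge\eta/60$. Now integrate \eqref{eq:elem} with $\xi=\alpha\rho$ and $\eta=Q$, and use \eqref{eq:b1} and \eqref{eq:b2}.

\medskip\noindent
{\bf Claim 4.} \emph{If there is no non-zero bet, then {\rm(iii)} holds.}

\smallskip
For $|w|\le1$, a weight $\alpha$ and an integrable $Q\ge1$, put
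\[
L(w;\alpha,Q)=\int\big(\alpha\rho(w-w^2)-Qw\big)d\nu .
\]
The set $\{w:|w|\le1\}$ is convex and weakly compact in $L_2(\nu)$. On it, $L$ is concave and norm continuous, hence weakly upper semicontinuous. Also, $L$ is affine in $(\alpha,Q)$, which ranges over a convex set. Under these conditions, the minimax theorem \cite{Fa} gives
\[
\inf_{\alpha,Q}\max_wL=\max_w\inf_{\alpha,Q}L .
\]
If $w$ violates \eqref{eq:b1} or \eqref{eq:b2}, then $\inf_{\alpha,Q}L=-\infty$. Otherwise $w=0$ and $L=0$. So both sides equal $0$. Given $(\alpha,Q)$, the choice $w=(\alpha\rho-Q)/(2(\alpha\rho+Q))$ yields
\[
L\ge\int\frac{(\alpha\rho-Q)^2}{4(\alpha\rho+Q)}\,d\nu\ge\frac14J(\alpha,Q).
\]
Hence $\operatorname{cap}(f)=0$.
\end{proof}

Next, let $\Omega$ be countable, and let $\Pi_i(\omega)$ be the information cell of group $i$ that contains $\omega$. The \emph{incidence graph} has as vertices the states and the cells of each group, and it joins each state to its $n$ cells. A function $q:\Omega\to(0,\infty)$, not necessarily summable, is a \emph{state price vector} for $f$ if, for a.e.\ $t$,
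\[
\omega\mapsto\lambda(t,\omega)\PP_t(\{\omega\})/q(\omega)
\]
is constant on each cell of $t$. Then $q$ is summable on each cell. It is unique up to a factor on each component of the incidence graph. The \emph{chain of $q$} moves from $\omega$ by choosing a group $i$ uniformly, and then a state in $\Pi_i(\omega)$ with probability proportional to $q$.

\begin{corollary}\label{cor:rec}
Suppose that $\Omega$ is countable and that $\E$ satisfies {\rm(A$_1$)--(A$_4$)}. Then $f\in\Cf(\E)$ if and only if $f\in\W(\E)$ and $f$ has a state price vector whose chain is recurrent at every state.
\end{corollary}

\begin{proof}
Given $q$, let $E_i$ be the orthogonal projection of $\ell_2(q)$ onto the functions that are constant on the cells of group $i$. The chain is reversible, and its Dirichlet form is
\[
D(u)=\frac1n\sum_i\|u-E_iu\|_q^2\le\|u\|_q^2 .
\]
A state $o$ is recurrent if and only if $\inf D(u)=0$ over finitely supported $u\ge0$ with $u(o)=1$; see \cite[Theorem 2.12]{Wo}. As $D$ is bounded, we may equally let $u\ge0$ range over $\ell_2(q)$.

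Suppose that $q$ is a state price vector for $f\in\W(\E)$ with a recurrent chain. For $o$ and $u$ as above, put
\[
Q(\omega)=\frac{q(\omega)u(\omega)^2}{\PP(\{\omega\})},\qquad
\alpha(t,\omega)=\frac{q(\omega)(E_iu)(\omega)^2}{\lambda(t,\omega)\PP_t(\{\omega\})}\quad(t\in T^i).
\]
Then $\alpha$ is a weight and $J(\alpha,Q)\le n\mu(T)D(u)$. By \eqref{eq:energy}, every bet vanishes at $o$. As $o$ is arbitrary, Claim 1 gives $f\in\Cf(\E)$.

Conversely, let $f\in\Cf(\E)$. Then $f\in\W(\E)$, and there are $\alpha_j$ and $Q_j\ge1$ with $\sum_jJ(\alpha_j,Q_j)<\infty$. Put $q_j(\omega)=Q_j(\omega)\PP(\{\omega\})\ge\PP(\{\omega\})$. For a.e.\ $t$ and all $\omega$,
\[
\alpha_j(t,\omega)\lambda(t,\omega)\PP_t(\{\omega\})/q_j(\omega)\to1 .
\]
So, if $\omega$ and $\omega'$ lie in one cell of $t$, then $q_j(\omega')/q_j(\omega)$ converges to the ratio of the values of $\lambda\PP_t$ at these states. Fix a state $o$ in each component. On that component, $q=\lim_jq_j/q_j(o)$ therefore exists and is a state price vector. There, put $u_j=(q_j/(q_j(o)q))^{1/2}$, so that $u_j\in\ell_2(q)$ and $u_j(o)=1$. The function $(\alpha_j\lambda\PP_t/(q_j(o)q))^{1/2}$ is constant on the cells of $t$. Hence
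\[
J(\alpha_j,Q_j)\ge\PP(\{o\})\sum_i\mu(T^i)\|u_j-E_iu_j\|_q^2 .
\]
Thus $D(u_j)\to0$, and the chain is recurrent on the component of $o$.
\end{proof}

When $\Omega$ is finite, recurrence is automatic. But state prices rarely exist, and the inclusion in Lemma \ref{lem:incl} is then vacuous.

\begin{corollary}\label{cor:gen}
Suppose that $\Omega$ is finite, that the incidence graph has a cycle, and that {\rm(A$_1$)--(A$_4$)} hold. Suppose also that each $\E(\omega)$ has at most countably many Walrasian allocations, up to null sets of agents. Keep $U$ and $a$ fixed, and give all members of $T^i$ a prior $\PP_i$. Then $\Cf(\E)=\emptyset$ for Lebesgue almost all $(\PP_1,\dots,\PP_n)$.
\end{corollary}

\begin{proof}
Let the cycle pass through the states $\omega_0,\dots,\omega_m=\omega_0$, with $\omega_j$ and $\omega_{j+1}$ in a cell of group $i_j$. Consecutive groups differ. If $f\in\W(\E)$ has a state price vector, then
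\[
\prod_{j=0}^{m-1}\frac{\PP_{i_j}(\{\omega_{j+1}\})}{\PP_{i_j}(\{\omega_j\})}
\]
equals a number determined by $f$ alone. No probability occurs twice in the product, so this equation defines a null set of priors. Finally, $\W(\E)$ is countable and does not depend on the priors.
\end{proof}

\begin{example}\label{ex:polya}
Let $\Omega$ be the set of edges of $\mathbb Z^d$. There are two atomless groups. One observes the even endpoint of the edge, and the other observes the odd endpoint. Each agent has a prior of full support under which, given his signal, the $2d$ possible edges are equally likely. There is one good, $a\equiv1$ and $U(t,\omega,x)=x/(1+x)$. Then (A$_1$)--(A$_4$) hold, $\mathbf C(\E)=\{a\}$, and $q\equiv1$ is a state price vector. The endpoints successively chosen by its chain form a lazy simple random walk on $\mathbb Z^d$. By P\'olya's theorem and Corollary \ref{cor:rec},
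\[
\Cf(\E)=\{a\}\ \text{ if }d\le2,\qquad\Cf(\E)=\emptyset\ \text{ if }d\ge3 .
\]
\end{example}

\section{Information Structures and the Existence\\ of Fine Core Allocations}\label{sec:ex}

In this section, we fix the frame and let the economy vary. Smoothness is no longer assumed. Standard facts on Borel sets and measurable selections are used as in \cite{Ke}.

\subsection{Veils, kernels and lines}
Let $\PP^i_\omega$ be the regular conditional probability of $\PP$ given $s_i=s_i(\omega)$. For an event $X$, put
\[
d_i(X)=\{\omega:\PP^i_\omega(X\setminus\{\omega\})>0\}.
\]
At these states, group $i$ considers it possible that some other state of $X$ has occurred.

\begin{definition}
A \emph{regress} in an event $X$ is a family of events $D_1,\dots,D_n\subseteq X$, not all null, such that $D_i\subseteq d_i\big(\bigcup_{j\ne i}D_j\big)$ for every $i$. A \emph{veil} is a regress in $\Omega$ whose members are pairwise disjoint. The \emph{kernel} $K$ is the largest event such that almost every state of $K$ belongs to at least two of the sets $d_i(K)$.
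\end{definition}

The kernel exists because its defining property is preserved by countable unions. A veil is a partition $(A_i)$ of a non-null event $A$ such that $\PP^i_\omega(A\setminus A_i)>0$ a.s.\ on $A_i$. One may think of $A_i$ as the event in which group $i$ has to pay. After $A$ is announced, no group is ever certain that it will be the payer.

\medskip
We say that $K$ is \emph{two-regular} if the following holds after a null set is deleted. For each $\omega\in K$, the set $K\cap\{s_i=s_i(\omega)\}$ has two elements for exactly two indices $i$ and one element for the others, and $\PP^i_\omega$ charges each of its elements. Join two states of $K$ by an edge labelled $i$ when they have the same signal $s_i$. The components are then finite cycles or two-way infinite lines, and the components that meet a given null set have a null union.

We call $K$ a \emph{non-orientable system of lines} if it is two-regular and there is no non-null Borel union of components on which a direction can be chosen for each component in a Borel way. Cycles can always be so directed, so almost all components are then lines. A null kernel satisfies this definition.

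\begin{theorem}\label{thm:ex}
Fix $\ell\ge1$ and a frame satisfying {\rm(A$'_3$)}. Let $\mathfrak E$ be the class of economies on this frame that satisfy {\rm(A$_1$)}, {\rm(A$_2$)} and {\rm(A$_5$)}. The following are equivalent:
\begin{itemize}
\item[(i)] $\Cf(\E)\ne\emptyset$ for every $\E\in\mathfrak E$;
\item[(ii)] $\W(\E)\subseteq\Cf(\E)$ for every $\E\in\mathfrak E$;
\item[(iii)] there is no veil;
\item[(iv)] $K$ is a non-orientable system of lines, and there is no regress in $\Omega\setminus K$.
\end{itemize}
If these conditions hold, then $\Cf(\E)=\mathbf C(\E)=\W(\E)\neq\emptyset$ for every $\E\in\mathfrak E$ satisfying {\rm(A$_3$)}. If they fail, then the fine core is empty for some $\E\in\mathfrak E$ in which all agents have the prior $\PP$ and the same state-independent utility function.
\end{theorem}

The proof is divided among the next three subsections.

\subsection{Veils and blocking}
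For $\E\in\mathfrak E$, write $U_i$ and $a_i$ for the utility function and endowment of group $i$.

\begin{lemma}\label{lem:pos}
Let $\E\in\mathfrak E$. Then $\W(\E)\ne\emptyset$. If there is no veil, then $\W(\E)\subseteq\Cf(\E)$.
\end{lemma}

\begin{proof}
In each state, the economy with $n$ consumers of masses $\mu(T^i)$ has a Walrasian equilibrium. Optimality can be tested against bundles with rational coordinates, so the equilibrium correspondence has a Borel graph. The Jankov--von Neumann theorem gives a selection, which is a.s.\ equal to a Borel function. Thus $\W(\E)\ne\emptyset$.

Let $f\in\W(\E)$. In state $\omega$, almost all members of $T^i$ obtain the same utility $v_i(\omega)$. Suppose that $S$ fine blocks $f$ via $g$ on $A$. Let $I=\{i:\mu(S\cap T^i)>0\}$, and for $i\in I$ let $g_i(\omega)$ be the mean of $g(\cdot,\omega)$ over $S\cap T^i$. For a.e.\ $\omega\in A$, some $i\in I$ has $U_i(\omega,g_i(\omega))\le v_i(\omega)$. Otherwise each $g_i(\omega)$ would cost more than $a_i(\omega)$ at the equilibrium price, contrary to feasibility for $S$. Let $A_i$ be the set of $\omega\in A$ for which $i$ is the least such index, and let $A_i=\emptyset$ for $i\notin I$.

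Fix $i\in I$ and put $B=\{\omega:\PP^i_\omega(A\setminus A_i)=0\}\in\F_i$. Then $A\cap B\subseteq A_i$. If $A\cap B$ were non-null, \eqref{eq:block} would give $\EE_t[1_{A\cap B}\Gamma_t]>0$ for a.e.\ $t\in S\cap T^i$. Averaging over these agents, who have the same prior, and using concavity, we would get
\[
\EE_t\big[1_{A\cap B}\big(U_i(\cdot,g_i)-v_i\big)\big]>0 .
\]
This contradicts $A\cap B\subseteq A_i$. Hence $A\cap B$ is null for every $i\in I$, and $(A_i)$ is a veil.
\end{proof}

\begin{lemma}\label{lem:neg}
Assume {\rm(A$'_3$)}. If there is a veil, then some $\E\in\mathfrak E$ with the common prior $\PP$ and one state-independent utility function has an empty fine core.
\end{lemma}

\begin{proof}
Let $(A_i)$ be a veil with union $A$. Necessarily $n\ge2$. Put
\[
r_i(\omega)=\PP^i_\omega(A\setminus A_i),\qquad c_i=\mu(T\setminus T^i)/\mu(T^i).
\]
The function $r_i$ is $\F_i$-measurable, and it is positive a.s.\ on $A$. Write $|x|$ for the sum of the coordinates of $x$. Give every agent the utility function $u(|x|)$, where $u(z)=z/(1+z)$. Let $a_i=e_i\one/\ell$, where $e_i=c_i+6/r_i$ on $A_i\cap\{r_i>0\}$ and $e_i=1$ elsewhere.

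Suppose that $f\in\Cf(\E)$, and put $z=|f|-|a|$. Let $R$ be either a single large agent, or a subset of some $T_0\cap T^i$ with $\mu(R)<\mu(T^i)$. Then $T\setminus R$ is a coalition, and $\F_{T\setminus R}=\F$ by (A$'_3$). If the event $\{\int_Rz\,d\mu>0\}$ were non-null, then $T\setminus R$ would fine block $f$ on it, by giving each member $t$ the bundle
\[
\Big(|f(t,\omega)|+\frac1{\mu(T\setminus R)}\int_Rz(\cdot,\omega)d\mu\Big)\frac{\one}{\ell}.
\]
Every Borel subset of $T$ is a countable disjoint union of such sets $R$. So $\int_Rz\,d\mu\le0$ a.s.\ for every Borel set $R$. Since $\int_Tz\,d\mu=0$, it follows that $z=0$ $\nu$-a.e. Thus $f$ gives almost every agent the utility of his endowment.

On $A_i$, let each agent outside $T^i$ receive the extra bundle $\one/\ell$, and let each member of $T^i$ give up $c_i\one/\ell$. This is feasible. A member of $T^i$ gains $u(2)-u(1)=1/6$ on $A\setminus A_i$. On $A_i$ he loses less than $1-u(6/r_i)=r_i/(r_i+6)$. Hence, for $t\in T^i$,
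\[
\EE_t[1_A\Gamma_t|\F_t]\ge\frac{r_i}6-\frac{r_i}{r_i+6},
\]
and the right side is positive wherever $r_i>0$. By Lemma \ref{lem:block}, $T$ fine blocks $f$, a contradiction.
\end{proof}

\subsection{Orienting measured graphs}
Let $H$ and $V$ be standard Borel spaces, whose elements are called \emph{arcs} and \emph{vertices}. Let $o:H\to V$ be a Borel map, let $h\mapsto\bar h$ be a Borel involution of $H$ without fixed points, and let $m$ be a finite measure on $H$ that is invariant under this involution. The arc $h$ starts at $o(h)$ and ends at $o(\bar h)$. Give $V$ the image measure $o_*m$, and let $(m_v)_{v\in V}$ be the disintegration of $m$ over $o$.

For a Borel set $X\subseteq H$, let $\deg_X(v)\in\{0,1,\dots,\infty\}$ be the supremum of the number of disjoint Borel subsets of $X$ with positive $m_v$-measure. This is a Borel function of $v$. Put $V(X)=\{v:\deg_X(v)>0\}$. Almost every arc of $X$ starts in $V(X)$, and $V(X)$ is null if and only if $X$ is null. A \emph{subgraph} is a Borel set $G$ with $\bar G=G$. An \emph{escape} is a non-null Borel set $R$ such that $R\cap\bar R=\emptyset$ and almost every arc of $R$ ends in $V(R)$.

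\medskip
Every null set $N$ of arcs lies in a null subgraph $N'$ such that $m_{o(h)}(N')=0$ for all $h\notin N'$. To obtain $N'$, iterate the map $N\mapsto N\cup\bar N\cup o^{-1}(V(N))$ and take the union. We delete such sets without further comment. In particular, given a subgraph $G$, we may assume that at each vertex $v$ of finite degree, the arcs of $G$ starting at $v$ are exactly the atoms of $m_v|_G$.

\begin{proposition}\label{prop:orient}
Suppose that there is no escape. If $G$ is a subgraph with $\deg_G\ne1$ a.e., then $\deg_G\le2$ a.e.
\end{proposition}

\begin{proof}
A set $Z$ of vertices is \emph{$G$-closed} if almost every arc of $G$ has both or neither of its extremities in $Z$. In that case, the arcs of $G$ starting in $Z$ form a subgraph $G|Z$. For any $Z$, put
\[
Z_0=Z,\qquad Z_{j+1}=Z_j\cup V(\{h\in G:o(\bar h)\in Z_j\}).
\]
Then $\langle Z\rangle_G=\bigcup_jZ_j$ is the smallest $G$-closed set containing $Z$, up to null sets. The set
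\[
R(Z,G)=\{h\in G:o(\bar h)\in Z_j\text{ and }o(h)\notin Z_j\text{ for some }j\}
\]
is disjoint from its reverse, and
\begin{equation}\label{eq:flood}
V(R(Z,G))\supseteq\langle Z\rangle_G\setminus Z .
\end{equation}

Let $B(G)=\{v:\deg_G(v)\ge3\}$ be the set of \emph{branch vertices}. Call $G$ \emph{ample} if $\deg_G\ne1$ a.e.\ and $\langle B(G)\rangle_G=V(G)$. The restriction of an ample subgraph to a closed set is ample. If the proposition fails for $G$, then $G|\langle B(G)\rangle_G$ is non-null and ample. So it is enough to find an escape in a non-null ample subgraph.

A \emph{thinning} of an ample $G$ is a Borel set $M\subseteq G$ with $M\cap\bar M=\emptyset$ such that $G'=G\setminus(M\cup\bar M)$ is ample and
\[
V(G)\setminus V(G')\subseteq V(M)\cap V(\bar M).
\]

\medskip\noindent
{\bf Claim 1.} \emph{Every non-null ample subgraph $G$ has a non-null thinning.}

\smallskip
Let $h\in G$ start at a branch vertex. Follow $h$, and at each vertex of degree two continue along the arc that is not the reverse of the last one, until a branch vertex is reached. The resulting walk is the \emph{thread} of $h$. The rule of continuation is injective and Borel, and both it and its inverse preserve null sets. For a finite thread, let $\tau h$ be the reverse of its last arc. The thread of $\tau h$ is the reverse of the thread of $h$. Also $\tau h\ne h$, since a walk equal to its own reverse would contain an arc equal to its reverse or followed by it. Fix Borel linear orders on $H$ and $V$.

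Three configurations occur only on null sets, because each would otherwise give an escape.
\begin{itemize}
\item[(a)] Infinite threads. Take all their arcs. This set is disjoint from its reverse, since continuation from a reversed arc does reach a branch vertex.
\item[(b)] Threads that end where they start. Take the arcs on the threads of those $h$ with $h<\tau h$.
\item[(c)] Two vertices of degree three joined by three threads. Using the linear orders, take one of these threads in one direction and a second in the opposite direction.
\end{itemize}
We delete these null sets.

Let $h$ start at a branch vertex, and let $x$ be one of the two distinct ends of its thread. If $\deg_G(x)\ge4$, put $x^*=x$. If $\deg_G(x)=3$, then by (b) and (c) one of the other two threads at $x$ leads to a vertex $x^*$ which either is not an end of the thread of $h$, or has degree at least four. In both cases, the inequalities
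\begin{equation}\label{eq:deg}
\deg_{G\setminus N}(x)\ge2,\qquad\deg_{G\setminus N}(x^*)\ge3
\end{equation}
hold for $N=\{h,\tau h\}$. Fix a countable algebra of Borel sets that separates the points of $H$. Some sequence in this algebra decreases to $\{h,\tau h\}$. By continuity of measure, \eqref{eq:deg} therefore holds, for both ends $x$, with some $N\supseteq\{h,\tau h\}$ from the algebra. By countability, a single $N$ works for all $h$ in a non-null Borel set $X$, and we may assume that $h<\tau h$ on $X$.

Let $M$ consist of the arcs on the threads of the members of $X$, and put $G'=G\setminus(M\cup\bar M)$. Then $M\cap\bar M=\emptyset$. A vertex of degree two either keeps both its arcs, or loses both and lies in $V(M)\cap V(\bar M)$. The arcs removed at branch vertices belong to $X\cup\tau X\subseteq N$. So, by \eqref{eq:deg}, an end $x$ of a removed thread has degree at least two in $G'$. It is either a branch vertex of $G'$, or is joined by a surviving thread to the branch vertex $x^*$ of $G'$. In both cases $x\in\langle B(G')\rangle_{G'}$. All other branch vertices keep their degrees.

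It follows that $Z=V(G')\setminus\langle B(G')\rangle_{G'}$ contains no extremity of a removed arc and no branch vertex of $G$. Being $G'$-closed, it is also $G$-closed. Since $G$ is ample, $Z$ is null. Thus $G'$ is ample and $M$ is a thinning.

\medskip\noindent
{\bf Claim 2.} \emph{Every ample subgraph $G$ contains a Borel set $R$ with $R\cap\bar R=\emptyset$ and $V(R)=V(G)$.}

\smallskip
Take a maximal family of non-null thinnings $M_j$ whose closures $\langle V(M_j)\rangle_G$ are pairwise disjoint. The family is countable, and its union $M$ is a thinning. Moreover $\langle V(M)\rangle_G=V(G)$, since otherwise Claim 1 could be applied to the restriction of $G$ to the remaining vertices. Put $G'=G\setminus(M\cup\bar M)$ and
\[
Z^+=\langle V(M)\rangle_{G'},\qquad Z^-=\langle V(\bar M)\rangle_{G'}.
\]
The set $Z^+\cup Z^-$ is $G'$-closed and contains both extremities of almost every removed arc. So it is $G$-closed, and hence equals $V(G)$. Interchanging $M$ and $\bar M$ if necessary, we may assume that $Z^+$ has at least half the measure of $V(G)$. Put
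\[
R_0=M\cup R(V(M),G'),\qquad G_1=G'|(V\setminus Z^+).
\]
Then $R_0\cap\bar R_0=\emptyset$, and $V(R_0)\supseteq Z^+$ by \eqref{eq:flood}. The subgraph $G_1$ is ample and disjoint from $R_0\cup\bar R_0$. Since $V(G)\setminus V(G')\subseteq V(M)$, we have $V(G_1)=V(G)\setminus Z^+$.

Repeat the construction in $G_1$ to obtain $R_1$ and $G_2$, and so on. The measure of $V(G_j)$ tends to zero, so $R=\bigcup_jR_j$ has the required properties.

\medskip
If $G$ is non-null, the set $R$ of Claim 2 is an escape. This completes the proof.
\end{proof}

\subsection{Frames without a veil}

\begin{lemma}\label{lem:str}
There is no veil if and only if $K$ is a non-orientable system of lines and there is no regress in $\Omega\setminus K$.
\end{lemma}

\begin{proof}
Suppose that there is no veil. We apply Proposition \ref{prop:orient} to a measured version of the incidence graph. Let
\[
H=\Omega\times\{1,\dots,n\}\times\{+,-\},\qquad V=\Omega\sqcup Y_1\sqcup\dots\sqcup Y_n .
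\]
The arc $(\omega,i,+)$ goes from $\omega$ to $s_i(\omega)\in Y_i$, and $(\omega,i,-)$ is its reverse. The measure $m$ is the product of $\PP$ and counting measure.

Suppose that $R$ is an escape. The event $A=V(R)\cap\Omega$ is non-null, since every arc starts or ends in $\Omega$. Put $\omega\in A$ into $A_i$ if $i$ is the least index with $(\omega,i,+)\in R$. For a.e.\ $\omega\in A_i$, we have $s_i(\omega)\in V(R)$. So $\PP^i_\omega$ charges the set of states $\omega'$ with $(\omega',i,-)\in R$. Almost every such $\omega'$ lies in $A$, and it is not in $A_i$ because $R\cap\bar R=\emptyset$. Thus $(A_i)$ is a veil. Hence there is no escape.

Let $G=\{(\omega,i,\pm):\omega\in K\cap d_i(K)\}$. Almost every state of $K$ has degree at least two in $G$. At $s_i(\omega)$, the degree is zero if $\PP^i_\omega|_K$ is zero or a point mass, and is at least two otherwise. By Proposition \ref{prop:orient}, almost all non-zero degrees equal two. So, for a.e.\ $\omega\in K$, the measure $\PP^i_\omega|_K$ consists of two atoms for exactly two indices $i$, and of one atom for the others. After a null set is deleted, this says that $K$ is two-regular. Given a Borel choice of directions on a non-null union of components, let $A_i$ consist of the states whose outgoing edge has label $i$. These sets would form a veil. So $K$ is a non-orientable system of lines.

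Suppose next that there is a regress in $\Omega\setminus K$. Componentwise countable unions of regresses are regresses, so there is a largest one, $(D_i)$. Write $D_{-i}=\bigcup_{j\ne i}D_j$. By maximality, $D_i=d_i(D_{-i})\setminus K$. Let $L$ be the set of states that lie in at least two of the $D_i$, so that $L\cap D_i=D_i\cap D_{-i}$. Fix $i$ and consider a typical fibre of $s_i$.
\begin{itemize}
\item If the conditional measure of the fibre, restricted to $D_{-i}$, is zero or a point mass, then $D_i\cap D_{-i}$ has conditional measure zero.
\item Otherwise the whole fibre lies in $d_i(D_{-i})$. Almost all of its states in $D_{-i}$ then belong to $L$, and so the fibre lies in $d_i(L)$.
\end{itemize}
Thus $L\cap D_i\subseteq d_i(L)$ for each $i$, which implies $L\subseteq K$. Since $L\subseteq\Omega\setminus K$, it is null. Then $(D_i)$ is a veil, a contradiction.

\medskip
Conversely, assume the two conditions, and let $(A_i)$ be a veil with union $A$. As there is no regress in $\Omega\setminus K$, the event $B_0=A\cap K$ is non-null. Put
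\[
B_{r+1}=B_r\cup\bigcup_i\{\omega\in A\setminus A_i:\PP^i_\omega(B_r\cap A_i)>0\},\qquad B=\bigcup_rB_r .
\]
For a.e.\ $\omega\in B\cap A_i$, we have $\PP^i_\omega(B\setminus A_i)=\PP^i_\omega(A\setminus A_i)>0$. So $(B\cap A_i)$ is a veil. Almost every state of $B\setminus K$ lies in $d_j(B)$ for the index $j$ with $\omega\in A_j$. It also lies in $d_i(B)$ for the index $i\ne j$ through which it was added. Hence $K\cup B$ has the defining property of the kernel, and $B\subseteq K$. We may therefore assume that $A\subseteq K$.

Delete a null union of components, so that all components are lines and each $\omega\in A_i$ has an edge labelled $i$ leading to a state of $A\setminus A_i$. Let $\omega$ point along this edge. Then all later states in that direction belong to $A$ and point the same way. So, on a line that meets $A$, there are two possibilities. Either all states of $A$ point in one direction, which we choose. Or they form two disjoint rays pointing away from each other, and we choose the direction of the ray whose first state is smaller in a Borel linear order of $\Omega$. This is a Borel choice of directions on a non-null union of lines, a contradiction.
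\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Lemma \ref{lem:pos} gives (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Lemma \ref{lem:neg} gives (i)$\Rightarrow$(iii) and the last statement. Lemma \ref{lem:str} gives (iii)$\Leftrightarrow$(iv). The equalities under (A$_3$) follow from (ii) and Lemma \ref{lem:incl}.
\end{proof}

\begin{corollary}
Assume {\rm(A$'_3$)} and let $\Omega$ be countable. The fine core is non-empty for every $\E\in\mathfrak E$ if and only if the incidence graph has no cycle and no infinite path.
\end{corollary}

\begin{proof}
Given a cycle or a one-way infinite path, put each of its states into $A_i$, where $i$ is the group of the next cell. This is a veil. Conversely, a veil yields an infinite walk that never retraces its last step. Such a walk contains a cycle or is an infinite path.
\end{proof}

\begin{example}\label{ex:circle}
Let $\Omega=\R/\mathbb Z$ with Lebesgue measure, and fix $\theta$ with $2\theta\notin\mathbb Z$. Two atomless groups observe the distance from $\omega$ to $0$ and to $\theta$, respectively. Together, these distances determine $\omega$. The cells are the pairs $\{\omega,-\omega\}$ and $\{\omega,2\theta-\omega\}$, so $K=\Omega$ is two-regular.

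If $\theta$ is rational, the components are finite cycles, and some economy has an empty fine core. Let $\theta$ be irrational. A veil would satisfy $-A_1\subseteq A_2$ and $2\theta-A_2\subseteq A_1$. Then $\PP(A_1)=\PP(A_2)\in(0,1/2]$ and $A_1+2\theta\subseteq A_1$, contrary to the ergodicity of the rotation by $2\theta$. So $\Cf(\E)=\mathbf C(\E)\ne\emptyset$ for every $\E\in\mathfrak E$, although almost every state lies on an infinite path.
\end{example}

\section{Concluding Remarks}\label{sec:end}

The first part of the paper identifies what is missing from the inclusion theorems of \cite{EMS1,BC}. In a smooth economy, once an allocation is Walrasian in every state, the only further requirement of the fine core is interim efficiency. Wherever the ex-post core is known to consist of the rational expectations equilibrium allocations, as in \cite{EMS2}, Theorem \ref{thm:eq} therefore says which of them survive the sharing of information. Our proof uses (A$_4$) to compare the gains from a bet with its cost in risk. We make no claim about this equivalence for non-smooth preferences.

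\medskip
The second part shows that existence can be guaranteed only for very thin information structures. For instance, suppose that two signals have atomless distributions and a joint density with respect to the product of these distributions. Then $K=\Omega$ is not two-regular, and condition (iv) of Theorem \ref{thm:ex} fails. Assumption (A$_5$) allows any finite number of types, since different groups may observe the same signal. But if $\F_1=\F_2\ne\F$, there is always a veil. Indeed, take $X\notin\F_1$, and split the event $\{0<\PP(X|\F_1)<1\}$ according to whether $X$ occurs.

\medskip
Assumption (A$'_3$) cannot be dropped from Theorem \ref{thm:ex}. Let $\Omega=\{0,1\}^2$, and let there be just two agents, each observing one coordinate. The incidence graph has a cycle. Yet the fine core is never empty. It contains any allocation that maximizes the sum of the expected utilities among the interim individually rational allocations. The classification of the frames that guarantee existence when some large agents have exclusive information remains open.

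\begin{thebibliography}{99}

\bibitem{Au} R. J. Aumann, Markets with a continuum of traders, \emph{Econometrica} 32 (1964), 39--50.

\bibitem{BC16} A. Bhowmik and J. Cao, Rational expectations equilibria: existence and representation, \emph{Econ. Theory Bull.} 4 (2016), 367--386.

\bibitem{BC} A. Bhowmik and J. Cao, Ex-post core, fine core and rational expectations equilibrium allocations, arXiv:1703.08807 (2017).

\bibitem{Ca} D. Cass, On capital overaccumulation in the aggregative, neoclassical model of economic growth: a complete characterization, \emph{J. Econ. Theory} 4 (1972), 200--223.

\bibitem{CMT} C. T. Conley, A. S. Marks and R. D. Tucker-Drob, Brooks' theorem for measurable colorings, \emph{Forum Math. Sigma} 4 (2016), e16.

\bibitem{Ea} M. L. Eaton, A statistical diptych: admissible inferences---recurrence of symmetric Markov chains, \emph{Ann. Statist.} 20 (1992), 1147--1179.

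\bibitem{EMS1} E. Einy, D. Moreno and B. Shitovitz, On the core of an economy with differential information, \emph{J. Econ. Theory} 94 (2000), 262--270.

\bibitem{EMS2} E. Einy, D. Moreno and B. Shitovitz, Rational expectations equilibria and the ex-post core of an economy with asymmetric information, \emph{J. Math. Econ.} 34 (2000), 527--535.

\bibitem{Fa} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.

\bibitem{GS} J. Greenberg and B. Shitovitz, A simple proof of the equivalence theorem for oligopolistic mixed markets, \emph{J. Math. Econ.} 15 (1986), 79--83.

\bibitem{He} Z. Hellman, Countable spaces and common priors, \emph{Int. J. Game Theory} 43 (2014), 193--213.

\bibitem{HS} Z. Hellman and D. Samet, How common are common priors?, \emph{Games Econ. Behav.} 74 (2012), 517--525.

\bibitem{Hi} J. Hirshleifer, The private and social value of information and the reward to inventive activity, \emph{Amer. Econ. Rev.} 61 (1971), 561--574.

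\bibitem{HM} B. Holmstr\"om and R. B. Myerson, Efficient and durable decision rules with incomplete information, \emph{Econometrica} 51 (1983), 1799--1819.

\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{La} M. Laczkovich, Closed sets without measurable matching, \emph{Proc. Amer. Math. Soc.} 103 (1988), 894--896.

\bibitem{Mo} S. Morris, Trade with heterogeneous prior beliefs and asymmetric information, \emph{Econometrica} 62 (1994), 1327--1347.

\bibitem{RN} J. A. Rodrigues-Neto, From posteriors to priors via cycles, \emph{J. Econ. Theory} 144 (2009), 876--883.

\bibitem{Sa} D. Samet, Common priors and separation of convex sets, \emph{Games Econ. Behav.} 24 (1998), 172--174.

\bibitem{SVV} R. Serrano, R. Vohra and O. Volij, On the failure of core convergence in economies with asymmetric information, \emph{Econometrica} 69 (2001), 1685--1696.

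\bibitem{Sh} B. Shitovitz, Oligopoly in markets with a continuum of traders, \emph{Econometrica} 41 (1973), 467--501.

\bibitem{W} R. Wilson, Information, efficiency, and the core of an economy, \emph{Econometrica} 46 (1978), 807--816.

\bibitem{Wo} W. Woess, \emph{Random Walks on Infinite Graphs and Groups}, Cambridge University Press, 2000.

\end{thebibliography}

\end{document}
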